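# A smoothing-type method for convex quadratic programs, and Tardos's theorem for separable quadratic costs

Claude

*Autonomous unpublished manuscript*

**Summary.** We study a predictor-corrector smoothing method for convex quadratic programs whose Hessian is positive definite on the variables that occur in it. Suppose that κ bounds the circuit imbalance of the constraint matrix and that χ bounds the condition number of this Hessian after scaling to unit diagonal. Given these two numbers, the method finds an exact solution, or shows that there is none, in $O(n^{5/2}\log(n\kappa\chi))$ iterations. The bound does not depend on the right-hand side, the linear costs or the diagonal scaling of the Hessian, and no nondegeneracy is assumed. For separable costs χ = 1, so only the constraint matrix matters. A rational version of the method extends Tardos's theorem on combinatorial linear programs to arbitrary separable convex quadratic costs. In particular, multicommodity flow problems with such costs can be solved in strongly polynomial time.

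*Mathematics Subject Classification:* 65K05, 90C20, 90C33, 90C60

## 1 Introduction

The subject of this paper is the quadratic program

$$\min\ c^Tx+\tfrac12x_R^TQx_R\quad\text{s.t.}\quad Ax=b,\ x_I\ge0. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ has rank $m$, $n\ge2$, the sets $I$ and $R$ partition $\{1,\dots,n\}$, and $Q$ is symmetric positive definite. Linear programs are the case $R=\emptyset$. A nonnegative variable with a quadratic cost is represented by two equal variables, one in $I$ and one in $R$. The optimality conditions of (1) are

$$\begin{gathered}A^T\lambda+s=c,\qquad Ax=b,\qquad Qx_R+s_R=0,\\ x_i\ge0,\quad s_i\ge0,\quad x_is_i=0\qquad(i\in I).\end{gathered} \tag{2}$$

A smoothing-type method replaces the second line by $\varphi_\tau(x_i,s_i)=0$, where

$$\varphi_\tau(a,a')=a+a'-\sqrt{(a-a')^2+4\tau^2}$$

is the Chen–Harker–Kanzow–Smale function, and applies Newton's method while $\tau\downarrow0$. The smoothed equation holds exactly when $x_i,s_i>0$ and $x_is_i=\tau^2$, so the smoothed system describes the central path.

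Engelke and Kanzow [10], building on Burke and Xu [4], gave such a method for linear programs. Its predictor tries to reduce τ by a large factor in one step. They proved global and local convergence results and suggested that smoothing may become an alternative to interior-point methods. A polynomial iteration bound for computing approximate solutions by a smoothing Newton method was recently obtained in [8]. We ask how far a predictor can reduce τ if it uses the fact that the smoothing Newton step does not need a feasible point.

For linear programs, the work needed for an exact solution can be bounded in terms of $A$ alone. Tardos [20] proved this for integer matrices and Vavasis and Ye [21] for real ones. The iteration bound of [21] was improved in [5] to $O(n^{5/2}\log n\log(n\kappa))$, where κ is the circuit imbalance of $A$; see also [2, 6, 7]. A strongly polynomial algorithm for all linear programs is announced in [23]. We do not use it, and we know of no strongly polynomial reduction of (1) to linear programming.

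Much less is known for quadratic costs, even separable ones; see the survey [12]. Granot and Skorin-Kapov [11] extended Tardos's method, but their bound depends on the encoding length of the quadratic coefficients. Strongly polynomial algorithms exist for special constraints, such as a fixed number of equations [14]. Végh [22] settled the long-standing case of single-commodity flows. To our knowledge, the dependence on the quadratic coefficients had not been removed for Tardos's class of matrices, or even for multicommodity flows.

We remove it here. Put $q_k=Q_{kk}$ and $C=(Q_{kl}/\sqrt{q_kq_l})_{k,l\in R}$, and let $\chi\ge1$ satisfy

$$\|C\|\le\chi,\qquad y^TCy\ge\|y\|^2/\chi\quad\text{for all }y. \tag{3}$$

The condition number of $C$ is such a number, and $\chi=1$ works for every diagonal $Q$. Given κ and χ, our method solves (2), or shows that it is unsolvable, in $O(n^{5/2}\log(n\kappa\chi))$ iterations (Theorem 4.2). For rational data it can be run without square roots and in polynomial space (Theorem 4.3). Thus, for integer $A$, a separable convex quadratic program can be solved with a number of arithmetic operations polynomial in the encoding length of $A$ alone (Corollary 4.4). The contribution concerns the quadratic term; we claim no improvement for linear programs.

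The proof shows that, in logarithmic coordinates, the components of the central path stay near at most $n$ lines with slopes $0$, $\frac12$ and $1$. The path can bend only near the $O(n^2)$ crossings of these lines. The predictor passes from one crossing to the next in one step, however far apart they are.

Several ingredients have precedents. The logarithmic view of the path comes from [1]. For linear programs, where only the slopes 0 and 1 occur, our crossings are related to the crossover events of [21] and the polarized segments of [2]. The slope $\frac12$ is familiar from the local analysis of degenerate problems [15, 17, 19]. Maximum-weight bases were used for preconditioning in [16], and Newton steps in logarithmic coordinates were analysed in [18].

Section 2 develops the algorithm, and Sect. 3 bounds its number of iterations. Section 4 treats the initialization, rational arithmetic and applications. Section 5 contains some final remarks.

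Products, quotients, inequalities and functions of vectors are taken componentwise. We write $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean or spectral norm. Two positive numbers are *within a factor* $F$ if their quotient lies in $[1/F,F]$. The maximum of an empty set is 0. Throughout, $\mu=\tau^2$.

## 2 Development of algorithm

Let $W=\ker A$. A nonzero vector of a subspace is *elementary* if its support is inclusion-minimal. The *circuit imbalance* of $A$ is the largest quotient $|g_i/g_j|$ of two nonzero entries of an elementary vector $g\in W$. Let $\kappa\ge1$ be an upper bound for it. We use the following standard facts [5, 7].

- The same bound κ holds for the elementary vectors of $W^\perp$.
- For every basis $B$ of $A$, with complement $N$, the entries of $T=A_B^{-1}A_N$ are at most κ in modulus.
- Every vector $g$ of $W$ or of $W^\perp$ has a *conformal decomposition*. This is a representation as a sum of at most $n$ elementary vectors of that space, each nonzero entry of which has the sign of the corresponding entry of $g$.

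We suppress λ and let $\mathcal F$ be the affine space of all $w=(x,s)$ that satisfy the first line of (2). For $w,w'\in\mathcal F$ we have $(x-x')^T(s-s')=0$, and hence

$$\sum_{i\in I}(x_i-x_i')(s_i-s_i')=(x_R-x_R')^TQ(x_R-x_R')\ge0. \tag{4}$$

Let $B$ be a basis. Arbitrary values of $s_{I\cap B}$ and $x_{I\cap N}$ determine exactly one point of $\mathcal F$. Indeed, the system is square, and two solutions agree on $R$ by (4), hence in $x_N$ and $s_B$, hence everywhere. The point $\hat w$ with $\hat s_{I\cap B}=0$ and $\hat x_{I\cap N}=0$ is the *basic point* of $B$. It is complementary on $I$ but need not be nonnegative there.

In these coordinates, (2) is a monotone linear complementarity problem. Until Sect. 4 we assume that some point of $\mathcal F$ has $x_I,s_I>0$. Then (2) is solvable, and for each $\mu>0$ there is a unique $\bar w(\mu)\in\mathcal F$ with $\bar x_I,\bar s_I>0$ and $\bar x_I\bar s_I=\mu\mathbf 1$. This point depends smoothly on μ; see [13].

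A *scale vector for μ* is a vector $u>0$ with $u_k=\sqrt{\mu/q_k}$ for $k\in R$. We always write $v=\mu/u$. Let $\bar u(\mu)$ be the scale vector with $\bar u_I=\bar x_I(\mu)$, so that $\bar v_I=\bar s_I(\mu)$. We measure the distance to the central path by

$$d(u,\mu)=\|\log(u/\bar u(\mu))\|.$$

A pair $(\xi,\sigma)$ is *admissible* for $u$ if $u\xi\in W$ and $v\sigma\in W^\perp$. Such a pair has $\xi^T\sigma=0$. With $\Lambda(\xi,\sigma)=(\xi_I+\sigma_I,\ C\xi_R+\sigma_R)$ we therefore get

$$\xi^T\Lambda(\xi,\sigma)=\|\xi_I\|^2+\xi_R^TC\xi_R\ge\|\xi\|^2/\chi. \tag{5}$$

For $w,w'\in\mathcal F$, the pair $\xi=(x-x')/u$, $\sigma=(s-s')/v$ is admissible and satisfies $\sigma_R=-C\xi_R$.

**The corrector.** The *scale vector of a point* $(x,s)$ is the unique scale vector with $u_I-v_I=x_I-s_I$. With $\varphi=\varphi_\tau(x_i,s_i)$ we have $x_i=u_i+\varphi/2$ and $s_i=v_i+\varphi/2$. The partial derivatives of $\varphi_\tau$ are $2v_i/(u_i+v_i)$ and $2u_i/(u_i+v_i)$. Hence a full Newton step for the smoothed system leads to the point $w^+\in\mathcal F$ with $v_Ix_I^++u_Is_I^+=2\mu\mathbf 1$. Equivalently,

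$$x_I^+=u_I(\mathbf 1+\delta),\qquad s_I^+=v_I(\mathbf 1-\delta) \tag{6}$$

for some vector δ. By (5), this linear system is nonsingular. Its solution depends on the old point only through $u$, so we take $(u,\mu)$ as the iterate.

**The predictor.** Scan the columns of $A$ in the order of decreasing $u_j$, and keep each column that is independent of those kept before. The resulting *greedy basis* satisfies

$$T_{ij}\ne0\ \Longrightarrow\ u_j\le u_i. \tag{7}$$

Let $\hat w$ be its basic point. We call an index $k$ an *anchor*

- of type $0$ if $k\in I$ and $|\hat x_k|\ge u_k/4$,
- of type $\frac12$ if $k\in R$,
- of type $1$ if $k\in I$ and $|\hat s_k|\ge v_k/4$.

For an anchor $i$, let $p_i$ be its type. For any other $i$, let $p_i$ be the type of an anchor $k$ that minimizes $\max\{u_i/u_k,u_k/u_i\}$. The predictor extrapolates from μ to $t\mu$ by

$$u(t)=t^pu,\qquad v(t)=t^{\mathbf 1-p}v\qquad(0<t\le1).$$

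It pays no attention to the linear equations.

To choose $t$, we consider the *coupling ratios*

$$\frac{u_j}{u_i}\ \ (p_i\ne p_j,\ u_j\le u_i),\qquad\frac{|\hat x_i|}{u_i}\ \ (i\in I,\ p_i>0),\qquad\frac{|\hat s_i|}{v_i}\ \ (i\in I,\ p_i<1). \tag{8}$$

Their maximum is denoted by $\varepsilon(u,p,\hat w)$. Under the extrapolation, each ratio ρ becomes $\rho t^\gamma$ with its own exponent $\gamma\in\{\pm\frac12,\pm1\}$. For a parameter $K$, define

$$t_*=\max\{(K^2\rho)^{-1/\gamma}:\ \rho\text{ is a ratio in (8) with }\gamma<0\}.$$

If $\varepsilon(u,p,\hat w)\le K^{-2}$, then $t_*$ is the infimum of those $t\in(0,1]$ for which all $\rho t^\gamma$ are at most $K^{-2}$. Moreover,

$$\rho t^\gamma\le K^{-2}\max\{\sqrt t,\sqrt{t_*/t}\}\qquad(t_*\le t\le1,\ t>0). \tag{9}$$

**Algorithm 2.1** (Predictor-corrector smoothing method with extrapolation)

**(S.0)** *(Initialization)* Choose $K\ge(4n\kappa\chi)^5$, $\mu>0$ and a scale vector $u$ with $d(u,\mu)\le\frac1{16}$.

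**(S.1)** *(Basic point)* Compute the greedy basis, $\hat w$, $p$ and $t_*$. Call the iteration *long* if $\varepsilon(u,p,\hat w)\le K^{-2}$ and $t_*\le\frac14$.

**(S.2)** *(Termination criterion)* If the iteration is long and $t_*=0$, minimize

$$\sum_{p_i=0}(x_i/u_i-1)^2+\sum_{p_i=1}(s_i/v_i-1)^2 \tag{10}$$

over all $w\in\mathcal F$ with $x_i=0$ for $i\in I$, $p_i>0$, and $s_i=0$ for $i\in I$, $p_i<1$. Return the minimizer and STOP.

**(S.3)** *(Predictor step)* If the iteration is long, choose $t\in[t_*,2t_*]$ and replace $u_i$ by $t^{p_i}u_i$ for $i\in I$. Otherwise put $t=1-1/(20\lceil\sqrt n\,\rceil)$ and keep $u_I$. Replace μ by $t\mu$, and update $u_R$ and $v$.

**(S.4)** *(Corrector step)* Compute $w^+$ from (6), replace $u$ by the scale vector of $w^+$, and go to (S.1).

An iteration needs $O(n^3)$ arithmetic operations, comparisons and square roots. Proposition 3.5 shows that anchors always exist. A starting point for (S.0) is constructed in Sect. 4.

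## 3 Convergence properties

Put $\Gamma=n\kappa\chi$ and $L=5\Gamma^3$, so that $K\ge1024\,\Gamma^5$. The slope of the central path in logarithmic coordinates is

$$\alpha(\mu)=\frac{d\log\bar u(\mu)}{d\log\mu}.$$

Clearly $\alpha_R=\frac12\mathbf 1$. The pair $\dot\xi=\mu\bar x'(\mu)/\bar u$, $\dot\sigma=\mu\bar s'(\mu)/\bar v$ is admissible for $\bar u$. Differentiating the central path conditions and using (5), we find

$$\Lambda(\dot\xi,\dot\sigma)=(\mathbf 1,0),\qquad\alpha_I=\dot\xi_I,\qquad\|\alpha_I\|\le\sqrt n. \tag{11}$$

We begin with the corrector step.

**Lemma 3.1** *Let $d(u,\mu)\le\frac18$, and let δ be given by (6). Then $\|\delta\|\le\frac17$, and every scale vector $u^+$ with*

$$\mathbf 1+\delta\le u_I^+/u_I\le\mathbf 1/(\mathbf 1-\delta) \tag{12}$$

*satisfies $d(u^+,\mu)\le\frac1{32}$. The scale vector of $w^+$ satisfies (12).*

*Proof.* Let $\eta=\log(u_I/\bar u_I)$. Applying (4) to $w^+$ and $\bar w$ gives

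$$0\le\sum_{i\in I}(1+\delta_i-e^{-\eta_i})(1-\delta_i-e^{\eta_i})=\|\cosh\eta-\mathbf 1\|^2-\|\delta+\sinh\eta\|^2.$$

Since $\|\eta\|\le\frac18$, we have $\|\cosh\eta-\mathbf 1\|\le0.51\|\eta\|^2$ and $\|\sinh\eta-\eta\|\le0.03\|\eta\|^2$. Thus $\|\delta+\eta\|\le0.54\|\eta\|^2$ and $\|\delta\|\le1.07\|\eta\|$. Condition (12) implies $|\log(u_i^+/u_i)-\delta_i|\le\delta_i^2$. Hence

$$d(u^+,\mu)\le\|\eta+\delta\|+\|\delta\|^2\le2\|\eta\|^2\le\tfrac1{32}.$$

For the scale vector of $w^+$, the quotient $r=u_i^+/u_i$ solves $u_ir-v_i/r=u_i(1+\delta_i)-v_i(1-\delta_i)$. The left side increases with $r$. It is at most the right side at $r=1+\delta_i$, and at least the right side at $r=1/(1-\delta_i)$. □

We call $\hat w\in\mathcal F$ *close at μ* if

$$|\bar x(\mu)-\hat x|\le L\bar u(\mu)\quad\text{and}\quad|\bar s(\mu)-\hat s|\le L\bar v(\mu).$$

The next lemma explains why a basic point can stand in for the unknown solution.

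**Lemma 3.2**

(a) *Every solution $w^*$ of (2) is close at every μ, and $x_I^*\le n\bar u_I$, $s_I^*\le n\bar v_I$.*

(b) *Let $B$ be a basis such that $T_{ij}\ne0$ implies $\bar u_j(\mu)\le2\bar u_i(\mu)$. Then its basic point is close at μ.*

*Proof.* For the point $\hat w$ in question, put $\xi=(\bar x-\hat x)/\bar u$ and $\sigma=(\bar s-\hat s)/\bar v$. Then $\sigma_R=-C\xi_R$ and $\xi_I^T\sigma_I=\xi_R^TC\xi_R$.

(a) For $\hat w=w^*$ the last identity reads

$$\sum_{i\in I}(x_i^*/\bar u_i+s_i^*/\bar v_i)+\xi_R^TC\xi_R=|I|.$$

All terms are nonnegative, which gives the bounds on $I$. By (3), $\|\xi_R\|\le\sqrt{n\chi}$ and $\|\sigma_R\|\le\chi\sqrt{n\chi}$.

(b) The matrix $\tilde T=(T_{ij}\bar u_j/\bar u_i)$ has norm at most $2\kappa\sqrt{m(n-m)}\le n\kappa$. Admissibility means $\xi_B=-\tilde T\xi_N$ and $\sigma_N=\tilde T^T\sigma_B$. Hence the vectors $y=(\sigma_B,\xi_N)$ and $y'=(\xi_B,\sigma_N)$ satisfy $\|y'\|\le n\kappa\|y\|$.

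By the definition of the basic point, $y_I=\mathbf 1$. Consequently

$$\xi_R^TC\xi_R=\mathbf 1^Ty_I'\le n^{3/2}\kappa\|y\|.$$

Since $\|y_R\|\le2\chi\|\xi_R\|$, we obtain $\|y\|^2\le n+4\chi^3n^{3/2}\kappa\|y\|$. Therefore $\|y\|\le5\chi^3n^{3/2}\kappa$, and both $\|y\|$ and $\|y'\|$ are at most $L$. □

The following two lemmas describe the geometry of the path. The first shows that every component has an anchor nearby.

**Lemma 3.3** *Let $\hat w$ be close at μ. For every $i$ there is an index $k$ such that $\bar u_k$ and $\bar u_i$ are within a factor $10\Gamma^4$ and*

$$k\in R,\quad\text{or}\quad|\hat x_k|\ge\bar u_k/2,\quad\text{or}\quad|\hat s_k|\ge\bar v_k/2. \tag{13}$$

*Proof.* We may assume that $i$ itself violates (13). Then $\bar x_i-\hat x_i\ge\bar u_i/2$ and $\bar s_i-\hat s_i\ge\bar v_i/2$. Conformal decompositions of $\bar x-\hat x$ and $\bar s-\hat s$ contain elementary vectors $g\in W$ and $h\in W^\perp$ with

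$$g_i\ge\bar u_i/(2n),\qquad h_i\ge\bar v_i/(2n).$$

As $g^Th=0$, some $k$ has $g_kh_k<0$. If $k\in I$, conformality gives $\hat x_k>\bar u_k$ or $\hat s_k>\bar v_k$. So (13) holds. Furthermore,

$$L\bar u_k\ge|g_k|\ge\frac{\bar u_i}{2n\kappa},\qquad L\bar v_k\ge|h_k|\ge\frac{\bar v_i}{2n\kappa}.$$

Since $\bar v=\mu/\bar u$, the numbers $\bar u_k$ and $\bar u_i$ are within a factor $2n\kappa L\le10\Gamma^4$. □

The second shows that small coupling ratios determine the slope of the path.

**Lemma 3.4** *Let $\hat w$ be close at μ, and let $p\in\{0,\frac12,1\}^n$ with $p_R=\frac12\mathbf 1$. Then*

$$\|\alpha(\mu)-p\|\le K\,\varepsilon(\bar u(\mu),p,\hat w).$$

*Proof.* Write $\varepsilon=\varepsilon(\bar u,p,\hat w)$ and $\varepsilon_1=n\kappa L\varepsilon$, and define $\xi,\sigma$ as in Lemma 3.2. Take conformal decompositions $\bar x-\hat x=\sum_lg^l$ and $\bar s-\hat s=\sum_lh^l$. Let $j(l)$ minimize $\bar u_j$ over the support of $g^l$, and let $k(l)$ minimize $\bar v_k$ over the support of $h^l$. The pair

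$$\xi'=\sum_lp_{j(l)}\,g^l/\bar u,\qquad\sigma'=\sum_l(1-p_{k(l)})\,h^l/\bar v$$

is admissible.

Suppose that $g_i^l\ne0$ and $p_i\ne p_{j(l)}$. Then $\bar u_{j(l)}\le\varepsilon\bar u_i$, and so

$$|g_i^l|\le\kappa|g_{j(l)}^l|\le\kappa L\varepsilon\bar u_i.$$

The same argument applies to $h^l$. Summing over $l$ yields

$$\|\xi'-p\xi\|_\infty\le\varepsilon_1,\qquad\|\sigma'-(\mathbf 1-p)\sigma\|_\infty\le\varepsilon_1.$$

For $i\in I$, the last two kinds of ratios in (8) give $|p_i\xi_i-p_i|\le\varepsilon$ and $|(1-p_i)(\sigma_i-1)|\le\varepsilon$. Therefore

$$|\xi_i'-p_i|\le2\varepsilon_1,\qquad|\xi_i'+\sigma_i'-1|\le4\varepsilon_1\qquad(i\in I).$$

On $R$ we have $p=\frac12\mathbf 1$ and $C\xi_R+\sigma_R=0$, so $\|C\xi_R'+\sigma_R'\|\le2\chi\sqrt n\,\varepsilon_1$. Together with (11), this shows

$$\|\Lambda(\dot\xi-\xi',\dot\sigma-\sigma')\|\le6\chi\sqrt n\,\varepsilon_1.$$

Now (5) gives $\|\dot\xi-\xi'\|\le6\chi^2\sqrt n\,\varepsilon_1$. Since $\alpha_R=p_R$, we conclude that $\|\alpha-p\|\le8\chi^2\sqrt n\,\varepsilon_1\le40\Gamma^5\varepsilon$. □

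We can now verify that the algorithm is correct. We use repeatedly that, if $d(u,\mu)\le\frac18$, passing between $u$ and $\bar u(\mu)$ changes each component, and each quotient of two components, by a factor less than 2.

**Proposition 3.5** *At the beginning of every iteration, $d(u,\mu)\le\frac1{16}$, the point $\hat w$ is close at μ, and every $u_i$ is within a factor $20\Gamma^4$ of $u_k$ for some anchor $k$. If Algorithm 2.1 stops, it returns a solution of (2).*

*Proof.* Assume inductively that $d(u,\mu)\le\frac1{16}$. The statements on $\hat w$ and on the anchors follow from (7) and Lemmas 3.2(b) and 3.3. By Lemma 3.1, the induction continues if the distance after (S.3) is at most $\frac18$.

If the iteration is not long, then by (11) the predictor increases the distance by at most $\sqrt n\log(1/t)\le\frac1{19}$.

Let the iteration be long, and put $\zeta(t)=\log(u(t)/\bar u(t\mu))$. Consider a value $t\in(t_*,1]$ with $\|\zeta(t)\|\le\frac18$. The components of $u(t)$ are ordered like those of $u$: quotients are constant within one type, and (9) applies to different types. By (7) and Lemma 3.2(b), $\hat w$ is therefore close at $t\mu$. Lemma 3.4 and (9) give

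$$\Big\|\frac{d\zeta}{d\log t}\Big\|=\|p-\alpha(t\mu)\|\le\frac2K\big(\sqrt t+\sqrt{t_*/t}\,\big).$$

The integral of the right side over $(t_*,1]$ with respect to $\log t$ is at most $8/K<\frac1{16}$. Since $\|\zeta(1)\|\le\frac1{16}$, the norm of ζ cannot reach $\frac18$ as $t$ decreases. Thus $\|\zeta(t)\|\le\frac18$ for all positive $t\in[t_*,1]$, as required.

Finally, let $t_*=0$. Then $\|\zeta(t)\|\le\frac18$ for all $t\in(0,1]$. Hence $\bar w(t\mu)$ has an accumulation point as $t\downarrow0$, and this point satisfies the constraints in (S.2). Its value in (10) is at most $(e^{1/8}/8)^2<1$. At the minimizer, every variable occurring in (10) is therefore positive. So the minimizer solves (2). □

It remains to show that long iterations occur whenever they are needed. With a point $w\in\mathcal F$ such that $x_Is_I=0$ we associate the following functions of μ:

$$|x_i|\ \ (i\in I,\ x_i\ne0),\qquad\sqrt{\mu/q_k}\ \ (k\in R),\qquad\mu/|s_j|\ \ (j\in I,\ s_j\ne0).$$

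We call them the *lines* of $w$. There are at most $n$ of them, and their slopes in logarithmic coordinates are $0$, $\frac12$ and $1$. Two lines of different slopes meet at exactly one value ν, which has one of the forms

$$|x_is_j|,\qquad q_kx_i^2,\qquad s_j^2/q_k. \tag{14}$$

At any μ, these two lines differ by a factor of at least $\max\{\mu/\nu,\nu/\mu\}^{1/2}$. Let $\mathcal E(w)$ be the set of these *crossing values*. It has at most $n^2$ elements.

**Proposition 3.6** *Let $w^*$ solve (2), and let $\nu<\nu'$ be consecutive elements of $\mathcal E(w^*)\cup\{0,\infty\}$. Suppose that an iteration starts with $K^{17}\nu<\mu<K^{-17}\nu'$. Then it is long, and $t_*\mu\le K^{16}\nu$.*

*Proof.* Let $J$ be the set of positive $\mu'\in[K^{10}\nu,K^{-10}\nu']$, and put

$$f(\mu')=\max\{\nu/\mu',\ \mu'/\nu'\}^{1/2}.$$

On $J$ we have $f\le K^{-5}$. For two lines of $w^*$ with different slopes, the smaller value is at most $f$ times the larger.

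We first determine the slope of the path on $J$. By Lemmas 3.2(a) and 3.3, each $\bar u_i(\mu')$ is within a factor $2n\cdot10\Gamma^4\le K$ of a line of $w^*$. All lines within a factor $K$ of $\bar u_i(\mu')$ have the same slope $p_i^*$, because $f<K^{-2}$. By continuity, $p^*$ is constant on $J$. Clearly $p_R^*=\frac12\mathbf 1$. We claim that

$$\varepsilon(\bar u(\mu'),p^*,w^*)\le K^2f(\mu')\qquad(\mu'\in J). \tag{15}$$

For ratios of the first kind in (8), this is immediate. Let $i\in I$, $p_i^*>0$ and $x_i^*>0$. Then $x_i^*$ is a line of slope 0, so it differs from $\bar u_i$ by a factor of at least $1/(Kf)>n$. Since $x_i^*\le n\bar u_i$, it follows that $x_i^*\le Kf\bar u_i$. The third kind is treated in the same way, and (15) follows.

By Lemma 3.4 and (15),

$$\int_J\|\alpha-p^*\|\,d\log\mu'\le K^3\int_Jf\,d\log\mu'\le4K^{-2}\le\tfrac1{16}.$$

Put $t_0=K^{10}\nu/\mu<K^{-7}$. Proposition 3.5 now gives

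$$d(t^{p^*}u,\,t\mu)\le\tfrac18\qquad(t_0<t\le1). \tag{16}$$

Next we compare $p^*$ with the quantities computed in (S.1). By (15) and (16), the ratios of the first kind for $t^{p^*}u$ and $p^*$ are at most $2K^{-3}$ on $(t_0,1]$. By continuity, the order of the components does not change there. Hence (7) and Lemma 3.2(b) show that the current basic point $\hat w$ is close at $t\mu$ for all $t\in(t_0,1]$. Letting $t\downarrow t_0$ and using $2(L+1)\le K$, we obtain for $i\in I$

$$|\hat x_i|\le Kt_0^{\,p_i^*}u_i\quad(p_i^*>0),\qquad|\hat s_i|\le Kt_0^{\,1-p_i^*}v_i\quad(p_i^*<1).$$

Consequently, all ratios (8) formed with $t^{p^*}u$, $p^*$ and $\hat w$ are at most $K^{-2}$ for positive $t\in[K^6t_0,1]$.

For $t=1$, this shows that every anchor $k$ has type $p_k^*$. By Proposition 3.5, the anchor $k$ chosen for an index $i$ has $u_k$ within a factor $K$ of $u_i$, which forces $p_k^*=p_i^*$. Thus $p=p^*$. It follows that $\varepsilon(u,p,\hat w)\le K^{-2}$ and $t_*\le K^6t_0<\frac14$. □

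**Theorem 3.7** *Assume that some point of $\mathcal F$ has $x_I,s_I>0$. Then Algorithm 2.1 stops with a solution of (2) after $O(n^{5/2}\log K)$ iterations.*

*Proof.* Fix a solution $w^*$. Every completed iteration multiplies μ by at most $1-1/(20\lceil\sqrt n\,\rceil)$. For each $\nu\in\mathcal E(w^*)$, there are therefore $O(\sqrt n\log K)$ iterations that start in $[K^{-17}\nu,K^{17}\nu]$.

Any other iteration starts in one of the at most $n^2+1$ intervals considered in Proposition 3.6. It either stops or produces a parameter not exceeding $2K^{16}\nu$, which lies below that interval. So each such interval accounts for at most one iteration. The output is a solution by Proposition 3.5. □

The numbers $q_k$, like $b$ and $c$, determine where the crossings lie. They do not enter the bounds on the number of crossings or on the width of the regions around them.

## 4 Initialization and arithmetic complexity

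We now drop the assumption of strict feasibility, using the big-$M$ construction of [21]. Let $w^0$ be any basic point, and put

$$\omega=1+\|x_I^0\|_1+\|s_I^0\|_1,\qquad\bar q=\max\big(\{1\}\cup\{q_k,1/q_k:k\in R\}\big).$$

A crude bound on a solution is enough, since the size of $M$ does not affect Theorem 3.7.

**Lemma 4.1** *If (2) is solvable, it has a solution for which all entries of $x_I^*$ and $s_I^*$ are at most $4\Gamma^3\bar q^{\,3}\omega$.*

*Proof.* Choose a solution with the fewest nonzero entries in $(x_I^*,s_I^*)$. No nonzero vector of $W$ is supported in the support of $x_I^*$, since moving along it would create another zero. The same holds for $W^\perp$ and $s_I^*$.

Put $r=\|x_R^*-x_R^0\|$ and $\theta=\chi\bar q$, so that $\|s_R^*-s_R^0\|\le\theta r$. Each vector in a conformal decomposition of $x^*-x^0$ has a nonzero entry outside the support of $x_I^*$, and likewise for $s^*-s^0$. Hence all entries of $x_I^*$ and $s_I^*$ are at most $\kappa(\omega+\sqrt n\,\theta r)$. By (4),

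$$r^2/\theta\le\omega\kappa(\omega+\sqrt n\,\theta r)+\omega^2.$$

This gives $r\le3\sqrt n\,\kappa\theta^2\omega$, and the assertion follows. □

**Theorem 4.2** *Let (1) have arbitrary real data, and let the bounds κ and χ be given. Then $O(n^{5/2}\log(n\kappa\chi))$ iterations of Algorithm 2.1, applied to a problem with at most $3n$ variables, either produce a solution of (2) or show that (1) has no optimal solution.*

*Proof.* Put $K=(12\Gamma)^5$ and $M=K\bar q^{\,3}\omega$. For each $i\in I$, introduce nonnegative variables $x_i^{(1)},x_i^{(2)},x_i^{(3)}$ with costs $c_i$, $M-c_i$ and $0$. Substitute $x_i=x_i^{(1)}-x_i^{(2)}$ in $Ax=b$, and add the equation $x_i^{(1)}+x_i^{(3)}=2M$. The three dual slacks are $s_i+\pi_i$, $M-s_i$ and $\pi_i$, where $s=c-A^T\lambda$ and $-\pi_i$ is the multiplier of the new equation.

The matrix $Q$ is unchanged. The bound κ also remains valid. Indeed, up to signs and repetitions, the nonzero entries of a new elementary vector are those of an old one, or they are all equal.

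The point $w^0$ gives a strictly feasible point of the new problem, with primal and dual triples

$$(M,\ M-x_i^0,\ M),\qquad(M+s_i^0,\ M-s_i^0,\ M).$$

Write these components as $M(\mathbf 1+a)$ and $M(\mathbf 1+a')$. Then $\|a\|,\|a'\|\le\frac1{64}$. We start with $\mu=M^2$ and with $u_i=M$ for all sign-constrained variables.

To check (S.0), let $\eta=\log(u/\bar u)$ on these variables, and let $z=2|\sinh(\eta/2)|$. Then $z^2=2\cosh\eta-2$ and $|e^{\pm\eta}-1|\le z+z^2$. By (4),

$$\sum_i(1+a_i-e^{-\eta_i})(1+a_i'-e^{\eta_i})\ge0.$$

Expanding gives $\|z\|^2\le\frac1{32}(\|z\|+\|z\|^2)+64^{-2}$. Hence $\|\eta\|\le\|z\|\le\frac1{16}$, and Theorem 3.7 applies.

If the computed solution has $x^{(2)}=0$ and $\pi=0$, it solves (2). Conversely, suppose that (2) is solvable. The solution from Lemma 4.1 extends to a solution of the new problem with triples

$$(x_i^*,\ 0,\ 2M-x_i^*),\qquad(s_i^*,\ M-s_i^*,\ 0).$$

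By (4), the sign-constrained variables of any solution are complementary to the dual slacks of any other solution. Since $2M-x_i^*>0$ and $M-s_i^*>0$, the computed solution has $\pi=0$ and $x^{(2)}=0$. □

For $R\ne\emptyset$, a valid choice of χ is $\operatorname{tr}C^{-1}=\sum_kq_k(Q^{-1})_{kk}$. It is at most $n$ times the condition number of $C$. If (2) is solvable and κ is unknown, one can guess it as in [21], stop at the iteration bound, check the output, and square the guess after a failure. The order of the total bound does not change.

Strong polynomiality in the usual sense also requires that we avoid square roots and control the size of all numbers. For interior-point methods in linear programming, this issue is treated in [6]. Here it is simpler, because the iterate $u$ has no linear equations to satisfy.

**Theorem 4.3** *Let the data be rational, and let integer bounds κ and χ be given. The method of Theorem 4.2 can be implemented with a number of rational operations and comparisons that is polynomial in $n$ and $\log(\kappa\chi)$. All numbers that occur have encoding length polynomial in that of the input, including κ and χ.*

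*Proof.* We store μ and the squares $u_i^2$, which will be rational. All decisions in (S.1) can be made by comparing squares, and $t_*^2$ is rational. Three steps need attention.

*The corrector.* The equations (6) can be written as $(\mu/u_i^2)x_i^++s_i^+=2v_i$ for $i\in I$. The coefficient matrix of the Newton system is then rational. Gaussian elimination gives rational vectors $y^0$ and $y^j$ such that $x^+=y^0+\sum_{j\in I}2v_jy^j$. Thus

$$1+\delta_i=y_i^0/u_i+\sum_{j\in I}2v_jy_i^j/u_i.$$

Each term has a known sign and a rational square. The vector $v_jy^j/u$ is the first part of an admissible pair that Λ maps to the $j$th unit vector. By (5), each term of the sum is at most 2 in modulus. The first term is then at most $2n+2$ in modulus.

Hence $O(\log n)$ bisection steps per term give a vector $\tilde\delta$ with $O(\log n)$ bits per entry and $\|\tilde\delta-\delta\|\le\frac1{64}$. We replace $u_i^2$ by $u_i^2(1+\tilde\delta_i)^2$. By Lemma 3.1, the new distance is at most $\frac1{32}+2\cdot\frac1{64}=\frac1{16}$. This is all that Sect. 3 requires of (S.4).

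*The predictor.* Consider a long iteration. Since $\hat w$ is close at μ, the value $u_k$ of each anchor is within a factor $2(L+1)$ of its own line of $\hat w$. By Proposition 3.5, each $u_i$ is therefore within a factor $K^2$ of a line of $\hat w$ with slope $p_i$. The same then holds for $u_i(t)$ at $t\mu$, for every $t$.

If $t_*>0$, one of the extrapolated ratios equals $K^{-2}$ at $t_*$. So two lines of $\hat w$ with different slopes are within a factor $K^6$ at $t_*\mu$. Hence $t_*\mu$ is within a factor $K^{12}$ of some $\nu\in\mathcal E(\hat w)$. By comparing squares, we find such a ν and an integer $j$ with $|j|=O(\log K)$ and $2^j\nu\in[t_*\mu,2t_*\mu]$. We take $2^j\nu$ as the new parameter.

*The termination step.* Each $u_i$ or $v_i$ occurring in (10) is within a factor $K^2$ of the modulus of an entry of $\hat w$. Thus $O(\log K)$ bisection steps approximate it by a rational number with logarithmic error at most $1/(8n)$. With these weights, the accumulation point in Proposition 3.5 has value at most $(e^{1/4}/4)^2<1$. So the minimizer still solves (2).

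It remains to bound the encoding lengths. The numbers (14) for a basic point depend only on the data and the basis, so they have polynomial length. Between long iterations, μ is multiplied by numbers with $O(\log n)$ bits. Hence all values of μ, and all factors $t$, obey one polynomial length bound. In each iteration, $u_i^2$ is multiplied by $(1+\tilde\delta_i)^2$ and by one of $1,t,t^2$. Its length therefore grows only additively. Finally, Gaussian elimination runs in polynomial space [9]. □

**Corollary 4.4** *Let $A$ and $F$ be integer matrices. Let $b$, $c$ and the nonnegative diagonal matrix $D$ be rational. The problem*

$$\min\ c^Tx+\tfrac12(Fx)^TD(Fx)\quad\text{s.t.}\quad Ax=b,\ x\ge0$$

*can be solved exactly, or shown to have no optimal solution, in polynomial space and with a number of rational operations and comparisons that is polynomial in the encoding length of $A$ and $F$ alone.*

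*Proof.* Check $Ax=b$ for consistency and delete redundant equations. Delete the rows of $F$ with $D_{kk}=0$, and introduce free variables $y=Fx$. The result has the form (1) with $\chi=1$. By Cramer's rule, the circuit imbalance of its integer matrix is at most the largest absolute value of a subdeterminant. So the product of the $\ell_1$-norms of its rows can serve as κ. Apply Theorem 4.3. □

The case where $F$ is the identity is Tardos's theorem for separable convex quadratic costs. In particular, the following problems are solvable in strongly polynomial time:

- separable convex quadratic programs with any constraint matrix whose entries are $0,\pm1$;
- multicommodity flow problems, with or without capacities, whose costs are convex quadratic functions of the total arc flows;
- multicommodity Wardrop equilibria for affine latencies with nonnegative coefficients, by the potential of [3];
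- quadratic programs with a $0,\pm1$ constraint matrix and a symmetric Hessian $H$ satisfying $H_{ii}\ge\sum_{j\ne i}|H_{ij}|$ for all $i$.

For the last item, note that $x^THx$ is a nonnegative combination of the squares $x_i^2$ and $(x_i\pm x_j)^2$.

## 5 Concluding remarks

The componentwise extrapolation in Algorithm 2.1 cannot be replaced by feasible line segments near the central path, on which the methods of [2, 5, 21] rely. The obstruction is the one known from degenerate problems [17]. Consider

$$\min\ \beta x_1+x_2+\tfrac12x_1^2\quad\text{s.t.}\quad x\ge0$$

with $\beta>0$. Here $\kappa=\chi=1$, $s_1=\beta+x_1$ and $s_2=1$. Suppose that $x_1s_1$ and $x_2s_2$ stay within a factor $G$ along a segment from $x$ to $x'$, where $x_1'<x_1$. At the point $x'+(s_1'/s_1)(x-x')$, the first product is at most $4(s_1')^2$ and the second is at least $x_1s_1'/G$. Hence

$$\beta+x_1'\ge x_1/(4G^2).$$

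For fixed $G$, the number of segments needed to get from $x_1=1$ to the solution is therefore unbounded as $\beta\downarrow0$. The bound of Theorem 4.2 is an absolute constant for this family.

The proofs of Theorems 3.7, 4.2 and 4.3 use (3) but not the symmetry of $Q$. They therefore also apply to the affine variational inequality (2) with a nonsymmetric positive definite $Q$.

Our results are worst-case bounds with large constants, and we make no claim about practical efficiency. It remains open whether the exponent $5/2$ can be lowered for (1).
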